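# The Largest Gaps between Entangled, Separable and Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a quantum learner loses when entangled measurements are replaced by separable measurements or by quantum statistical queries (QSQ). We strengthen both main results of Arunachalam, Havlíček and Schatzki.

**Entangled versus separable measurements.** Suppose that $T$ quantum examples identify a function from an $n$-bit Boolean class. We show that $O(nT)$ *classical* examples also identify it. This improves their $O(nT^2)$ bound for separable measurements and answers their first open question. For every class of $n$-qubit pure states, $O(nT)$ random Clifford measurements suffice. The bound is optimal for $200\le T\le 2^{n/2}$, even against adaptive learners that measure $T/200$ copies at a time.

**Mixed states.** For any class of states of rank at most $r$, entangled measurements save at most a factor $O(rn\min\{n,\log 2T\})$. There are classes on which they save a factor $\Omega(rn)$.

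**Entangled versus statistical measurements.** For fixed $d\ge2$, degree-$d$ polynomials over $\mathbb F_2$ are efficiently learnable from noisy quantum examples. We show that their QSQ complexity at tolerance $\tau$ is $2^{\binom n{d-1}-\Theta(n^{d-2}\log(1/\tau))}$. We also show that the largest QSQ complexity of a class learnable from $T$ copies is $2^{\Theta(nT)}$, and that an efficiently learnable class attains it.

## 1 Introduction

A learner holding several copies of a quantum state may measure them jointly, measure them one at a time, or only estimate expectation values. Each option asks less of the hardware than the one before. It is therefore useful to have conversions between these models that hold for every concept class.

Arunachalam, Havlíček and Schatzki [AHS23] studied such conversions for Boolean functions. They proved that a class identifiable from $T$ jointly measured quantum examples is identifiable from $O(nT^2)$ separately measured ones. They also proved that quadratic functions need $2^{\Omega(n)}$ queries in the QSQ model of [AGY20], although these functions are easy to learn from noisy quantum examples. Two quantitative questions remain.

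> **1.** *What is the largest number of copies that entangled measurements can save?*
>
> **2.** *How hard can an efficiently learnable class be for statistical queries?*

### 1.1 Main results

Write $\mathsf{Ent}(\mathcal C)$ and $\mathsf{Sep}(\mathcal C)$ for the number of copies needed to identify a member of $\mathcal C$ with entangled and with single-copy measurements.

**Entangled versus separable measurements.** Open question (i) of [AHS23] asks whether $\mathsf{Sep}=O(n\cdot\mathsf{Ent})$ for every concept class. We prove this, and the proof does not require the states to encode functions.

**Result 1** (Theorems 8 and 12). *Every class of $n$-qubit pure states satisfies $\mathsf{Sep}=O(n\cdot \mathsf{Ent})$. For Boolean classes, under any fixed distribution, classical examples achieve this bound. For every $200\le T\le2^{n/2}$, some Boolean class with $\mathsf{Ent}\le T$ needs $\Omega(nT)$ copies, even if blocks of $T/200$ copies are measured jointly and adaptively.*

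The tightness example in [AHS23] is the class of quadratic functions, and it relies on the $\Omega(n^2)$ bound of [ABDY23]. That bound is for nonadaptive measurements. Bittel et al. [BEG+26] recently showed that $O(n)$ adaptive single-copy measurements learn every stabilizer state. Thus a different hard class is needed against adaptive learners. The analogous comparison for membership queries was settled in [AGM26].

**Mixed states.** For states of rank $r$ with pairwise trace distance at least $t$, Sen [Sen06] gave a learner using $O(r\log|\mathcal C|/t^2)$ single-copy measurements. In terms of $T=\mathsf{Ent}(\mathcal C)$ this is $O(rnT^3)$. We make the dependence on $T$ linear.

**Result 2** (Theorems 10 and 13). *Every class of $n$-qubit states of rank at most $r$ satisfies $\mathsf{Sep}=O(rnT\min\{n,\log2T\})$. For $r\le2^{n/4}$ and $200\le T\le2^{n/5}$, some such class has $\mathsf{Ent}\le T$ and $\mathsf{Sep}=\Omega(rnT)$.*

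**QSQ versus noisy quantum PAC learning.** The lower bound proved in [AHS23] for quadratic functions is $\Omega(\tau^22^{n/2})$. Bounds of order $2^n$, up to the dependence on the tolerance, are known for stabilizer states and designs [AHS23, Nie23]. Doubly exponential bounds are known for Haar-random states [Nie23], but those states cannot be learned efficiently from copies. We obtain superexponential bounds for classes that can.

**Result 3** (Theorems 17 and 18). *For fixed $d\ge2$, degree-$d$ polynomials are learnable under classification noise $\eta$ in time $\mathrm{poly}(n,1/(1-2\eta))$, and*
$$\log\mathsf{QSQ}_\tau=\binom n{d-1}-\Theta_d\big(n^{d-2}\log(1/\tau)\big).$$
*Every Boolean class with $\mathsf{Ent}=T$ is learnable with $2^{O(nT)}$ queries of tolerance $\Omega(1/T)$. For $T\le2^{n/10}$, an explicit class with $\mathsf{Ent}=O(T)$, learnable under noise in time $\mathrm{poly}(n,T,1/(1-2\eta))$, needs $2^{\Omega(nT)}$ queries.*

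### 1.2 Proof overview

**Counting at every scale.** The argument of [AHS23], building on [Sen06, CL21, AdW18], compares the size of the whole class with its minimum distance. We instead count the concepts near the target. If a state has infidelity $s/T$ with the target, its $T$ copies contain only $O(s)$ excitations orthogonal to the target. Hence an entangled learner can distinguish only $2^{O(ns)}$ such states. Each of them survives $m$ single-copy measurements with probability $e^{-\Omega(ms/T)}$, so $m=O(nT)$ handles every $s$ at once. Using local entropy in this way goes back to Le Cam [LeC73].

For mixed states we adapt the measurement to the current estimate. We split its spectrum dyadically, an idea from adaptive tomography [CHL+23], and weight the pieces so that their total cost is $O(r)$.

**Lower bounds for separable measurements.** The hard classes are random, as in constructions for locking [HLSW04]. We bound the likelihood ratio for the ensemble from which the class is drawn. A VC argument then transfers the bound to the class, simultaneously for all separable measurements. Only a one-sided estimate is needed, as in [CCHL21].

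**Lower bounds for statistical queries.** Adding a random affine function to $f$ averages its example state to a fixed state. This reduces any observable on a degree-$d$ example to an overlap with a phase state of degree $d-1$. We bound these overlaps by counting biased polynomials, a problem studied in [BHL12, KLP12]. For the $2^{\Omega(nT)}$ bound we use high moments and limited independence, in the spirit of [Low09].

### 1.3 Open questions

(i) Our bounds for mixed states differ by a factor $\min\{n,\log 2T\}$. Can it be removed? (ii) The conversions of Section 3 control copies and not running time. When can they be made efficient?

**Organization.** Section 2 collects definitions and tools. Section 3 proves the upper bounds in Results 1 and 2, and Section 4 proves the lower bounds. Section 5 proves Result 3.

## 2 Preliminaries

### 2.1 Notation

Let $D=2^n$, let $\log$ denote the base-2 logarithm, and let $\binom m{\le k}=\sum_{i\le k}\binom mi$. We write $\psi=|\psi\rangle\langle\psi|$. For states $\rho,\sigma$ and distributions $P,Q$, put
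$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad \delta(\rho,\sigma)=1-F(\rho,\sigma),\qquad h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}.$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.2 Useful theorems

**Fact 1** (see [Wat18, Chapter 3]). Fidelity is multiplicative, $\sqrt\delta$ is a metric, and trace distance is at most $\sqrt{1-F^2}$. For any two states, some POVM has outcome distributions with $h=\delta$. If $\rho=AA^\dagger$ with $A\in\mathbb C^{D\times r}$ and $\sigma$ has rank at most $r$, then $\sigma=BB^\dagger$ for some $B\in\mathbb C^{D\times r}$ with $\operatorname{tr}A^\dagger B=\|A^\dagger B\|_1=F(\rho,\sigma)$.

In the last statement $\|A-B\|_F^2=2\delta(\rho,\sigma)$. So for Hermitian $H$ with $\|H\|\le1$,
$$\operatorname{tr}H^2\rho=\|HA\|_F^2\le2\operatorname{tr}H^2\sigma+4\delta(\rho,\sigma).\tag{1}$$

**Fact 2** ([BK02]; see [Mon19]). If $N$ states have pairwise fidelities at most $\kappa$, then $t$ copies identify each of them with error at most $N^2\kappa^t$.

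**Fact 3** ([HKP20]). Measuring $\rho$ in a random Clifford basis gives a matrix $\hat\rho$, determined by the basis and the outcome, with $\mathbb E\hat\rho=\rho$ and $\operatorname{Var}(\operatorname{tr}H\hat\rho)\le3\|H\|_F^2$ for Hermitian $H$. In particular, $\mathbb E(\operatorname{tr}H\hat\rho)^2\le4\|H\|_F^2$.

**Fact 4.** On $m$ samples from $P$, the likelihood of $Q$ is at least that of $P$ with probability at most $e^{-mh(P,Q)}$. For every real statistic $\varphi$,
$$(\mathbb E_P\varphi-\mathbb E_Q\varphi)^2\le4h(P,Q)\,(\mathbb E_P\varphi^2+\mathbb E_Q\varphi^2).$$

*Proof.* For the first claim, apply Markov's inequality to the square root of the likelihood ratio. For the second, apply Cauchy–Schwarz to $\sum(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)\varphi$. ∎

**Fact 5** ([OD14, Chapter 9], [BLM13, Theorem 6.10]). A real polynomial $Y$ of degree $k$ in independent uniform signs satisfies $\|Y\|_p\le(p-1)^{k/2}\|Y\|_2$ for $p\ge2$. Taking real and imaginary parts gives $\mathbb E|Y|^4\le9^k(\mathbb E|Y|^2)^2$ for complex $Y$. A convex $L$-Lipschitz function $g$ of such signs satisfies $\Pr[g>\mathbb Eg+t]\le e^{-t^2/(8L^2)}$.

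**Fact 6** ([GJ95], [BLM13, Chapter 13]). A family of sets defined by one polynomial inequality of degree $m$ in $p$ real parameters has VC dimension $O(p\log2m)$. For a family of VC dimension $V$ and $N$ independent samples, with probability at least $0.9$ all empirical frequencies are within $O(\sqrt{V/N})$ of the true probabilities.

### 2.3 Learning models

**Entangled and separable measurements.** A class $\mathcal C$ is a finite set of at least two states. A learner *identifies* $\mathcal C$ if it names each unknown $\rho\in\mathcal C$ with probability at least $2/3$. For $\mathsf{Ent}$, any POVM on the copies is allowed. For $\mathsf{Sep}$, copies are measured one at a time, possibly adaptively.

A POVM is *$b$-separable* if each element is a sum of tensor products of positive operators, with each factor acting on at most $b$ copies. This includes all adaptive protocols that measure at most $b$ copies at a time.

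**Quantum examples.** For a fixed distribution $\mu$ of full support on $\{0,1\}^n$, a function $f$ is represented by $|\psi_f\rangle=\sum_x\sqrt{\mu(x)}|x,f(x)\rangle$. Outside Section 3, $f$ is Boolean and $\mu$ is uniform. Then
$$|\psi_f\rangle=\frac{|u\rangle|+\rangle+|\phi_f\rangle|-\rangle}{\sqrt2},\qquad|\phi_f\rangle=D^{-1/2}\sum_x(-1)^{f(x)}|x\rangle,\qquad|u\rangle=|\phi_0\rangle.\tag{2}$$
We use the same noise model as [AHS23]. For $\eta<1/2$, the label $|f(x)\rangle$ is replaced by $\sqrt{1-\eta}\,|f(x)\rangle+\sqrt\eta\,|f(x)\oplus1\rangle$.

**Quantum statistical queries.** A query is a Hermitian $M$ with $\|M\|\le1$. The oracle may return any number within $\tau$ of $\operatorname{tr}M\psi_f$. The number of queries needed to identify $\mathcal C$ is $\mathsf{QSQ}_\tau(\mathcal C)$.

## 3 Simulating entangled measurements by separable measurements

### 3.1 Counting nearby states

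**Lemma 7.** *Let $\mathcal C$ consist of $n$-qubit states of rank at most $r\le D$. Put $T=\mathsf{Ent}(\mathcal C)$ and $K=rD$. Distinct members of $\mathcal C$ satisfy $\delta\ge1/(18T)$. For every $\rho\in\mathcal C$ and integer $s\ge1$,*
$$\big|\{\sigma\in\mathcal C:\delta(\rho,\sigma)\le s/T\}\big|\le4\binom{K+32s}{32s}\le e^{60ns}.$$

*Proof.* The $T$-th tensor powers of distinct members have trace distance at least $1/3$. Hence $1/9\le1-F^{2T}\le2T\delta$.

Fix a purification $|a\rangle\in\mathbb C^D\otimes\mathbb C^r$ of $\rho$ and extend it to an orthonormal basis. In the symmetric subspace of $T$ copies, consider the occupation-number basis vectors with at most $32s$ factors different from $|a\rangle$. Let $\Pi$ project onto their span. Then $\operatorname{tr}\Pi\le\binom{K+32s}{32s}$.

Let $\delta(\rho,\sigma)\le s/T$. By Fact 1, $\sigma$ has a purification $|v\rangle$ with $\langle a|v\rangle=F(\rho,\sigma)$. In $|v\rangle^{\otimes T}$, the number of factors orthogonal to $|a\rangle$ is binomial with mean $T(1-F^2)\le2s$. Markov's inequality gives $\|(I-\Pi)|v\rangle^{\otimes T}\|\le1/4$.

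Let $\{E_\sigma\}$ be the learner's POVM, extended by the identity to the purifying registers. Then
$$\sqrt{\operatorname{tr}E_\sigma\Pi}\ \ge\ \|E_\sigma^{1/2}\Pi|v\rangle^{\otimes T}\|\ \ge\ \sqrt{2/3}-1/4\ >\ 1/2.$$
Since $\sum_\sigma\operatorname{tr}E_\sigma\Pi\le\operatorname{tr}\Pi$, there are at most $4\operatorname{tr}\Pi$ such $\sigma$. Finally, $\binom{K+32s}{32s}\le(4^n+1)^{32s}$. ∎

### 3.2 Pure states and function classes

**Theorem 8.** *Let $T=\mathsf{Ent}(\mathcal C)$.*

1. *If $\mathcal C$ is a class of $n$-qubit pure states, then $O(nT)$ nonadaptive random Clifford measurements identify it.*
2. *If $\mathcal C$ is a class of functions $\{0,1\}^n\to[k]$ under a fixed distribution $\mu$, then $O((n+\log k)T)$ classical examples identify it. It suffices to output any consistent member of $\mathcal C$.*

*Proof.* Let $P_\rho$ be the joint distribution of the basis and the outcome. For distinct pure $\rho,\sigma$, take $H=\rho-\sigma$, so that $\|H\|_F^2=2(1-F^2)\ge2\delta(\rho,\sigma)$. The means of $\operatorname{tr}H\hat\rho$ under the two states differ by $\|H\|_F^2$. Facts 3 and 4 give
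$$h(P_\rho,P_\sigma)\ge\|H\|_F^2/32\ge\delta(\rho,\sigma)/16.\tag{3}$$

Measure $m$ copies and output a member of maximum likelihood. Let $\rho$ be the target, and group the other members by $s=\lceil T\delta(\rho,\sigma)\rceil$. Every member of group $s$ has $\delta\ge s/(18T)$. For $s=1$ this is Lemma 7, and for $s\ge2$ it follows from $s-1\ge s/2$. By Lemma 7 and Fact 4, the error probability is at most
$$\sum_{s\ge1}\exp\Big(60ns-\frac{ms}{288T}\Big).$$
For $m=288\cdot62\,nT$, this is at most $\sum_{s\ge1}e^{-2s}<1/3$.

For part 2, the example states have $n+\lceil\log k\rceil$ qubits. The distributions of classical examples satisfy $h(P_f,P_g)=\Pr_\mu[f\ne g]=\delta(\psi_f,\psi_g)$, so the same union bound applies. All consistent functions have equal likelihood, and that bound counts ties as errors. ∎

### 3.3 Mixed states

We first build a measurement that satisfies an analogue of (3) near a given state.

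**Lemma 9.** *Let $\sigma$ have rank at most $r$ and let $\varepsilon>0$. There is a single-copy measurement such that, for all $\rho,\rho'$ of rank at most $r$ with $\delta(\rho,\sigma),\delta(\rho',\sigma)\le\varepsilon$,*
$$h(P_\rho,P_{\rho'})\ge\frac{\delta(\rho,\rho')^2}{2\cdot10^4\,r\varepsilon}.$$

*Proof.* **The measurement.** Put $\lambda_t=2^t\varepsilon/r$ for $t=0,1,\dots$, stopping at the first value that is at least 1. Let $Q_t$ project onto the eigenspaces of $\sigma$ with eigenvalue in $[0,\lambda_t]$, and let $Q_{-1}=0$. Set
$$w_t=\frac{\operatorname{tr}Q_t\sigma+\varepsilon}{\lambda_t},\qquad W=\sum_tw_t.$$
Each nonzero eigenvalue $a$ contributes $\sum_{t:\lambda_t\ge a}a/\lambda_t\le2$ to $W$, and $\sum_t\varepsilon/\lambda_t\le2r$. Thus $W\le4r$.

Choose $t$ with probability $w_t/W$ and measure $\{Q_t,I-Q_t\}$. If $Q_t$ occurs, measure the resulting state in a random Clifford basis to obtain $\hat\rho$.

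**An estimator for each observable.** For Hermitian $H$, let $H_t=Q_tHQ_t-Q_{t-1}HQ_{t-1}$. Then $\sum_tH_t=H$ and $H_t=Q_tH_tQ_t$. Define $\varphi=(W/w_t)\operatorname{tr}H_t\hat\rho$ if $Q_t$ occurs, and $\varphi=0$ otherwise. By Fact 3, $\mathbb E_\rho\varphi=\operatorname{tr}H\rho$.

By (1), $\operatorname{tr}Q_t\rho\le4\lambda_tw_t$. Therefore
$$\mathbb E_\rho\varphi^2\le\sum_t\frac W{w_t}\operatorname{tr}(Q_t\rho)\cdot4\|H_t\|_F^2\le64r\sum_t\lambda_t\|H_t\|_F^2.$$
Work in an eigenbasis of $\sigma$, with eigenvalues $a_i$. The entry $H_{ij}$ appears only in the $H_t$ for the first $t$ with $\lambda_t\ge\max(a_i,a_j)$. For this $t$ we have $\lambda_t\le\varepsilon/r+2(a_i+a_j)$. Hence
$$\mathbb E_\rho\varphi^2\le64r\Big(\frac\varepsilon r\|H\|_F^2+4\operatorname{tr}H^2\sigma\Big).\tag{4}$$
The same statements hold for $\rho'$.

**Choosing the observable.** Write $\delta=\delta(\rho,\rho')$. Since $\sqrt\delta$ is a metric, $\delta\le4\varepsilon$. On the span of the two supports, take a POVM $\{E_y\}$ whose outcome distributions $p,q$ have $h(p,q)=\delta$. Put
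$$c_y=\frac{p_y-q_y}{p_y+q_y},\qquad H=\sum_yc_yE_y,$$
with $0/0=0$, and extend $H$ by zero. Then $\|H\|\le1$ and $\|H\|_F^2\le2r$. Moreover,
$$\Gamma:=\operatorname{tr}H(\rho-\rho')=\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}\in[2\delta,4\delta].$$
Expanding $\sum_y(c_y-H)E_y(c_y-H)\succeq0$ gives $H^2\preceq\sum_yc_y^2E_y$. Thus $\operatorname{tr}H^2\rho\le\Gamma\le16\varepsilon$, and (1) gives $\operatorname{tr}H^2\sigma\le36\varepsilon$.

By (4), both second moments of $\varphi$ are at most $10^4r\varepsilon$. The two means differ by at least $2\delta$, so Fact 4 completes the proof. ∎

**Theorem 10.** *If $\mathcal C$ consists of $n$-qubit states of rank at most $r$ and $T=\mathsf{Ent}(\mathcal C)$, then*
$$\mathsf{Sep}(\mathcal C)=O\big(rnT\min\{n,\log2T\}\big).$$

*Proof.* Assume $r\le D$. Put $K=rD$, $J=\lceil\log_{32}T\rceil$, $s_j=32^j$, $\varepsilon_j=s_j/T$ and $\ell_j=\ln\big(4\binom{K+32s_j}{32s_j}\big)$.

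The learner runs stages $j=J,\dots,0$. It enters stage $j$ with some $\sigma\in\mathcal C$ that should satisfy $\delta(\rho,\sigma)\le\varepsilon_j$, where $\rho$ is the target. Any member works for $j=J$. In stage $j$ it applies Lemma 9, with $\sigma$ and $\varepsilon_j$, to
$$m_j=\big\lceil Cr(\ell_j+j+2)/\varepsilon_j\big\rceil$$
fresh copies, where $C=32^2\cdot2\cdot10^4$. It then replaces $\sigma$ by a state of maximum likelihood in $\{\rho'\in\mathcal C:\delta(\rho',\sigma)\le\varepsilon_j\}$.

Suppose the earlier stages succeeded. This set then contains $\rho$, and it has at most $e^{\ell_j}$ members by Lemma 7. Each member with $\delta(\rho,\rho')>\varepsilon_j/32$ has $h(P_\rho,P_{\rho'})\ge\varepsilon_j/(Cr)$. By Fact 4, one of these is selected with probability at most $e^{-j-2}$.

These probabilities sum to less than $1/3$. If all stages succeed, the output has $\delta(\rho,\sigma)\le1/(32T)$, so it equals $\rho$ by Lemma 7.

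The number of copies is $O\big(rT(1+\sum_j\ell_j/s_j)\big)$. Each term $\ell_j/s_j$ is at most $60n$, and only $O(\min\{n,\log2T\})$ stages have $s_j<K$. When $s_j\ge K$ we have $\ell_j\le\ln4+K\ln(33e\,s_j/K)$, so those stages contribute $O(1)$ to the sum. ∎

## 4 Lower bounds for separable measurements

### 4.1 From ensembles to finite classes

We refine a $b$-separable POVM so that each element is a single tensor product. The learner's guess is then a function of the outcome $y$. Write $P_\rho(y)$ for the probability of $y$ on $\rho^{\otimes m}$.

**Lemma 11.** *Fix $m,b\ge1$ and a finitely supported distribution $\nu$ on $n'$-qubit states. Draw $\rho_1,\dots,\rho_N$ independently from $\nu$. With probability at least $0.9$, the following holds for every refined $b$-separable measurement on $m$ copies, every distribution $q$ on its outcomes, and every $\Lambda\ge1$. The probability of guessing a uniform index $c$ from $\rho_c^{\otimes m}$ is at most*
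$$\Pr_{\rho\sim\nu,\ y\sim P_\rho}\big[P_\rho(y)>\Lambda q(y)\big]+O\big(\Lambda m2^{n'b}/\sqrt N\big).$$

*Proof.* After padding with identities, each function $\rho\mapsto P_\rho(y)$ has the form $X(\rho)=\prod_{i=1}^m\operatorname{tr}(G_i\rho^{\otimes b})$ with $G_i\succeq0$. The sets $\{\rho:X(\rho)>t\}$ are defined by an inequality of degree $m$ in $m4^{n'b}+1$ real parameters. By Fact 6, with probability at least $0.9$ all their empirical frequencies have error at most $\xi=O(m2^{n'b}/\sqrt N)$. Integrating over $t\in[0,\theta]$ gives, for all $X$ and $\theta\ge0$,
$$\frac1N\sum_c\min\{X(\rho_c),\theta\}\ge\mathbb E_\nu\min\{X(\rho),\theta\}-\theta\xi.\tag{5}$$

Put $\theta_y=\Lambda q(y)$. For each outcome $y$,
$$\max_cP_{\rho_c}(y)\le\theta_y+\sum_c\big(P_{\rho_c}(y)-\min\{P_{\rho_c}(y),\theta_y\}\big).$$
Sum over $y$, divide by $N$ and apply (5). The success probability is at most
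$$\Lambda/N+\Lambda\xi+1-\mathbb E_\nu\sum_y\min\{P_\rho(y),\theta_y\}.$$
The last two terms equal $\mathbb E_\nu\sum_y(P_\rho(y)-\theta_y)_+$, which is at most $\Pr[P_\rho(y)>\theta_y]$. ∎

### 4.2 Hard Boolean classes

**Theorem 12.** *Let $n$ be sufficiently large and $200\le T\le2^{n/2}$. There is a Boolean class with $\mathsf{Ent}\le T$ that no $\lfloor T/200\rfloor$-separable measurement identifies from $nT/1000$ uniform quantum examples.*

*Proof.* Draw $N=\lceil2^{nT/50}\rceil$ uniformly random functions. By Hoeffding's inequality, all pairs satisfy $|\langle\phi_f|\phi_g\rangle|\le2^{-n/5}$, except with probability $N^2\exp(-2^{3n/5}/2)=o(1)$. In that case the functions are distinct.

By (2), measuring the labels of $T$ examples in the basis $|\pm\rangle$ yields at least $T/4$ copies of $\phi_f$, except with probability $e^{-T/8}$. By Fact 2, these copies identify $f$ with error at most $N^22^{-nT/20}=o(1)$. Thus $\mathsf{Ent}\le T$.

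Let $m=\lfloor nT/1000\rfloor$ and $b=\lfloor T/200\rfloor$. Refine a $b$-separable POVM into rank-one products $|v_y\rangle\langle v_y|$. For a uniformly random function $f$, let $q(y)=\mathbb E_fP_{\psi_f}(y)$. The amplitude $\langle v_y|\psi_f^{\otimes m}\rangle$ has degree at most $m$ in the signs $(-1)^{f(x)}$. Markov's inequality and Fact 5 give
$$\Pr[P_{\psi_f}(y)>\Lambda q(y)]\le\sum_{y:q(y)>0}\frac{\mathbb E_fP_{\psi_f}(y)^2}{\Lambda q(y)}\le\frac{9^m}\Lambda.$$
Take $\Lambda=10\cdot9^m$. On the event of Lemma 11, every such measurement has average success probability at most
$$0.1+O\big(18^m\,2^{(n+1)T/200-nT/100}\big)=0.1+o(1).$$
Both events hold together with positive probability. ∎

### 4.3 Hard classes of mixed states

**Theorem 13.** *Let $n$ be sufficiently large, $r\le2^{n/4}$ and $200\le T\le2^{n/5}$. Some class of $n$-qubit states of rank at most $r$ has $\mathsf{Ent}\le T$ and $\mathsf{Sep}>rnT/200$.*

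*Proof.* Let $\nu$ be the law of $\rho=SS^\top/(rD)$, where $S$ is a uniform $D\times r$ sign matrix. Thus $\rho$ is an average of $r$ random phase states. Draw $N=\lceil2^{nT/10}\rceil$ states from $\nu$.

**Entangled measurements.** All overlaps among the $Nr$ phase states are at most $2^{-3n/8}$ in absolute value, except with probability $(Nr)^2\exp(-2^{n/4}/2)=o(1)$. Any two members then satisfy
$$F(\rho,\rho')=\frac{\|S^\top S'\|_1}{rD}\le\frac{\sqrt r\,\|S^\top S'\|_F}{rD}\le\sqrt r\,2^{-3n/8}\le2^{-n/4}.$$
Fact 2 gives $\mathsf{Ent}\le T$.

**One single-copy measurement.** Write a rank-one POVM as $\{Dq_z|v_z\rangle\langle v_z|\}$ with unit vectors $v_z$. Here $(q_z)$ is its outcome distribution on $I/D$. Define
$$R=\sum_z\frac{P_\rho(z)^2}{q_z}=\frac1{r^2}\sum_zq_z\|S^\top v_z\|^4.$$
The quantity $\|S^\top v_z\|^2$ is a sum of $r$ independent variables, each with mean 1 and second moment at most 3. Hence $\mathbb ER\le1+2/r$ and $\mathbb ER^{1/4}\le1+1/(2r)$.

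As a function of a real matrix $S$, the quantity $R^{1/4}$ is a seminorm. Since $\sum_zq_z|v_z\rangle\langle v_z|=I/D$, we have $R\le\|S\|_F^4/(r^2D)$. So $R^{1/4}$ is convex and $(r^2D)^{-1/4}$-Lipschitz. Fact 5 with $t=1/(2r)$ gives
$$\Pr_{\rho\sim\nu}[R>e^{4/r}]\le\beta:=\exp\big(-\sqrt D/(32r)\big).\tag{6}$$

**Adaptive measurements.** Consider a learner using $m=\lfloor rnT/200\rfloor$ copies. To bound its average success probability, we may assume that it is deterministic and uses rank-one POVMs. Let $q$ be its transcript distribution on $I/D$. Let $L_t$ be the likelihood ratio of the first $t$ outcomes under $\rho$ and under $I/D$. Call step $t$ *bad* if the POVM chosen at that step has $R>e^{4/r}$ for $\rho$. This is determined by $\rho$ and the first $t-1$ outcomes.

Under $P_\rho$, the conditional mean of $L_t$ is $RL_{t-1}$. Therefore
$$e^{-4t/r}L_t\cdot\mathbf 1[\text{none of steps }1,\dots,t\text{ is bad}]$$
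is a nonnegative supermartingale starting at 1. By the maximal inequality, $L_t$ exceeds $\Lambda$ before the first bad step with probability at most $e^{4m/r}/\Lambda$.

Under $q$, the outcomes are independent of $\rho\sim\nu$. Changing measure and applying (6) gives $\Pr[\text{step }t\text{ is bad and }L_{t-1}\le\Lambda]\le\Lambda\beta$. Consequently,
$$\Pr[L_m>\Lambda]\le e^{4m/r}/\Lambda+m\Lambda\beta.$$
Take $\Lambda=10e^{nT/50}$. Since $m\le2^n$ and $nT=o(2^{n/4})$, the right side is at most $0.1+o(1)$. The remaining term in Lemma 11, with $b=1$, is $O(2^{0.03nT+2n-0.05nT})=o(1)$. So with positive probability the class has both properties. ∎

## 5 Optimal separations between statistical and entangled measurements

Let $\mathcal P_{n,d}$ be the class of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Distinct members differ on at least a $2^{-d}$ fraction of inputs.

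### 5.1 Learning with noise and a QSQ adversary

The first lemma combines the noise removal of [AHS23] with derivative sampling as in [ABDY23].

**Lemma 14.** *Let $\mathcal C$ be an $\mathbb F_2$-linear class of dimension $w$ that contains the constants and has a basis computable in time $\mathrm{poly}(n,w)$. Suppose distinct members differ on at least an $\alpha$ fraction of inputs, where $\alpha\le1/2$. Then $\mathcal C$ is identifiable from $O(w/(\alpha(1-2\eta)^2))$ separately measured noisy examples, in time polynomial in $n$ and this number.*

*Proof.* Measure the label in the basis $|\pm\rangle$. The outcome $|-\rangle$ has probability $(\sqrt{1-\eta}-\sqrt\eta)^2/2\ge(1-2\eta)^2/4$ and leaves $\phi_f$.

Choose a uniform $z$. If $z\ne0$, measure $\phi_f$ in the basis $(|x\rangle\pm|x+z\rangle)/\sqrt2$. This reveals $f(x)+f(x+z)$ for a uniformly random pair of inputs, with $z=0$ giving the trivial equation. A nonconstant $g\in\mathcal C$ takes different values on such a pair with probability at least $2\alpha(1-\alpha)\ge\alpha$.

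By a union bound, $O(w/\alpha)$ equations determine $f$ up to a constant with probability $0.9$, and Gaussian elimination finds it. A majority vote over $O((1-2\eta)^{-2})$ classical noisy examples determines the constant. ∎

The second lemma is the usual statistical query adversary [Kea98]. Define
$$\sigma_0=\tfrac12\big(|u\rangle\langle u|\otimes|+\rangle\langle+|+(I/D)\otimes|-\rangle\langle-|\big),\qquad Y_M(f)=\operatorname{tr}M(\psi_f-\sigma_0).$$

**Lemma 15.** *Let $f$ be uniform in $\mathcal C$, and suppose $\Pr[|Y_M(f)|>\tau]\le\beta$ for every query $M$. There is a valid oracle against which any $q$-query learner has probability at most $(q+1)\beta$ of outputting a function that agrees with $f$ on more than a $1/2+\tau$ fraction of inputs.*

*Proof.* The oracle answers $\operatorname{tr}M\sigma_0$ whenever this is valid. Fix the learner's randomness, and consider the run in which it always receives this answer. That run has fixed queries $M_1,\dots,M_q$ and a fixed output $g$.

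Put $M_0=\sum_x|x,g(x)\rangle\langle x,g(x)|$, so that $Y_{M_0}(f)=\Pr_x[f=g]-1/2$. If $|Y_{M_i}(f)|\le\tau$ for all $0\le i\le q$, the learner follows this run and fails. ∎

### 5.2 Polynomials of any fixed degree

**Lemma 16.** *Fix $k\ge1$. For $\|v\|\le1$ and $0<\varepsilon\le1/2$, the number of $g\in\mathcal P_{m,k}$ with $|\langle v|\phi_g\rangle|\ge\varepsilon$ is at most $2^{O_k(m^{k-1}\log(1/\varepsilon))}$.*

*Proof.* **Dense sets span many tensors.** Let $Z\subseteq(\mathbb F_2^m)^j$ have density at least $2^{-a}$, where $a\ge0$ is an integer and $m>a+j$. We claim that the tensors $x_1\otimes\dots\otimes x_j$ with $x\in Z$ span a space of dimension at least $(m-a-j)^j$.

The case $j=0$ is trivial. For $j\ge1$, at least a $2^{-a-1}$ fraction of the vectors $x_1$ have a fiber of density at least $2^{-a-1}$. Among them are $m-a-1$ linearly independent vectors. By induction, each contributes a space of dimension at least $(m-a-j)^{j-1}$. These spaces form a direct sum, which proves the claim.

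**Few multilinear forms are biased.** For a $k$-linear form $\Phi$ on $\mathbb F_2^m$, let
$$Z_\Phi=\{x\in(\mathbb F_2^m)^{k-1}:\Phi(x,\cdot)=0\}.$$
Its density is $\mathbb E(-1)^\Phi$. We claim that at most $2^{k(a+k)m^{k-1}}$ forms have density at least $2^{-a}$. There are $2^{m^k}$ forms in all, so assume $m>a+k$ and put $R=(m-a-k)^{k-1}$.

Draw $R$ uniform tuples. Consider the event that they all lie in $Z_\Phi$ and their tensors are linearly independent. By the first step, a subspace of dimension less than $R$ contains the tensors of less than a $2^{-a-1}$ fraction of tuples. So if $Z_\Phi$ has density at least $2^{-a}$, the event has probability at least $2^{-(a+1)R}$.

For a uniformly random $\Phi$, the event has probability at most $2^{-mR}$. Hence the fraction of forms being counted is at most $2^{-(m-a-1)R}\le2^{-(m-a-k)^k}$. The claim follows from $m^k-(m-a-k)^k\le k(a+k)m^{k-1}$.

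**Few polynomials are biased.** The $k$-fold additive derivative of $g\in\mathcal P_{m,k}$ is a $k$-linear form $\Phi_g$ in the $k$ directions. The map $g\mapsto\Phi_g$ is linear with kernel $\mathcal P_{m,k-1}$. Applying Cauchy–Schwarz $k$ times gives $|\mathbb E(-1)^g|^{2^k}\le\mathbb E(-1)^{\Phi_g}$. Therefore the number $A$ of polynomials with $|\mathbb E(-1)^g|\ge\varepsilon^2/2$ is at most $2^{O_k(m^{k-1}\log(1/\varepsilon))}$.

**Arbitrary overlaps.** Let $G$ be the set counted in the lemma. Choose phases $\omega_g$ so that $\omega_g\langle v|\phi_g\rangle\ge\varepsilon$ for $g\in G$. Then
$$\varepsilon^2|G|^2\le\Big\|\sum_{g\in G}\omega_g|\phi_g\rangle\Big\|^2\le\sum_{g,g'\in G}\big|\mathbb E(-1)^{g+g'}\big|\le|G|A+\frac{\varepsilon^2}2|G|^2.$$
Thus $|G|\le2A/\varepsilon^2$. ∎

**Theorem 17.** *Fix $d\ge2$. The class $\mathcal P_{n,d}$ is identifiable from noisy quantum examples in time $\mathrm{poly}(n,1/(1-2\eta))$. There is $\tau_d>0$ such that, for all sufficiently large $n$ and $2^{-n/2}\le\tau\le\tau_d$,*
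$$\log\mathsf{QSQ}_\tau(\mathcal P_{n,d})=\binom n{d-1}-\Theta_d\big(n^{d-2}\log(1/\tau)\big).$$
*The lower bound also holds for finding any hypothesis with agreement greater than $1/2+\tau$.*

*Proof.* The first statement follows from Lemma 14.

**Lower bound.** Fix a query $M$ and let $\ell$ be a uniformly random affine function. Its values are uniform and pairwise independent, so (2) gives $\mathbb E_\ell\psi_{f+\ell}=\sigma_0$ for every $f$. Hence
$$Y_M(f)=\mathbb E_\ell Z_\ell(f),\qquad Z_\ell(f):=\operatorname{tr}M(\psi_f-\psi_{f+\ell})\in[-2,2].$$

Fix a nonconstant $\ell$, and make an affine change of coordinates so that $\ell=x_n$. A uniform $f\in\mathcal P_{n,d}$ is $f_0(y)+x_ng(y)$, where $f_0\in\mathcal P_{n-1,d}$ and $g\in\mathcal P_{n-1,d-1}$ are independent and uniform. Put
$$|a\rangle=\tfrac1{\sqrt2}|u\rangle|+\rangle+\tfrac12|\phi_{f_0}\rangle|0\rangle|-\rangle,\qquad|b\rangle=\tfrac12|\phi_{f_0+g}\rangle|1\rangle|-\rangle.$$
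Then $|\psi_f\rangle=|a\rangle+|b\rangle$ and $|\psi_{f+\ell}\rangle=|a\rangle-|b\rangle$. The vector $|\phi_{f_0+g}\rangle$ is obtained from $|\phi_g\rangle$ by a diagonal unitary depending only on $f_0$. Thus
$$Z_\ell(f)=4\operatorname{Re}\langle a|M|b\rangle=2\operatorname{Re}\langle v|\phi_g\rangle$$
for a vector $v$ that has norm at most 1 and is independent of $g$. Since $\binom{n-1}{\le d-1}\ge\binom n{d-1}$, Lemma 16 gives
$$\Pr_f[|Z_\ell(f)|>\tau/2]\le\beta_0:=2^{-\binom n{d-1}+O_d(n^{d-2}\log(1/\tau))}.$$

If $|Y_M(f)|>\tau$, then $|Z_\ell(f)|>\tau/2$ for at least a $\tau/4$ fraction of all $\ell$. The constant functions form a fraction $2^{-n}\le\tau/8$. Markov's inequality now gives $\Pr_f[|Y_M(f)|>\tau]\le8\beta_0/\tau$, and Lemma 15 proves the lower bound.

**Upper bound.** Put $t=\lfloor\log(1/\tau)\rfloor-d-1$, and write
$$f=f(0)+\sum_{i=1}^nx_i\,g_i(x_1,\dots,x_{i-1}),\qquad\deg g_i\le d-1.$$
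We learn $g_n,\dots,g_1$ in that order. Conjugating queries by the unitary that adds the known terms to the label removes those terms. So when learning $g_i$ we may assume that $f$ depends only on $x_1,\dots,x_i$.

Let $m=i-1$, and let $V_j\subseteq\mathbb F_2^m$ be the span of the first $j$ coordinate vectors. We learn $g_i$ on $V_j$ for $j=j_0,\dots,m$, where $j_0=\max(m-t,0)$. To test a candidate $g'$ of degree at most $d-1$ on $V_j$, query
$$\sum_{y\in V_j}(-1)^{g'(y)}|y\rangle\langle y|\otimes X_i\otimes I\otimes|-\rangle\langle-|,$$
where $X_i$ flips qubit $i$. The expectation is $2^{j-m-1}\,\mathbb E_{y\in V_j}(-1)^{g_i(y)+g'(y)}$. For a wrong candidate it is smaller than for the correct one by at least $2^{1-t-d}\ge4\tau$. The largest answer therefore identifies the correct candidate.

There are $2^{\binom{j_0}{\le d-1}}$ candidates on $V_{j_0}$, and at most $2^{\binom n{\le d-2}}$ extensions at each later step. One final query finds $f(0)$. The total number of queries is
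$$O\Big(2^{\binom{n-t}{\le d-1}}+n^22^{\binom n{\le d-2}}\Big).$$
Since $t\le n/2$, the first term dominates for large $n$. Its exponent is at most $\binom n{d-1}-t\binom{n-t}{d-2}+O_d(n^{d-2})$. This has the required form when $\tau_d$ is small enough. ∎

### 5.3 A class witnessing the largest separation

Identify $\{0,1\}^n$ with $\mathbb F_{2^n}$, let $\operatorname{Tr}:\mathbb F_{2^n}\to\mathbb F_2$ be the field trace, and define
$$\mathcal B_{n,k}=\{x\mapsto\operatorname{Tr}p(x):p\in\mathbb F_{2^n}[x],\ \deg p<4k\}.$$
We use the Weil–Carlitz–Uchiyama bound [CU57]: if $\operatorname{Tr}p$ is nonconstant, then $|\mathbb E_x(-1)^{\operatorname{Tr}p(x)}|\le(\deg p-1)2^{-n/2}$.

**Theorem 18.** *Every Boolean class with $\mathsf{Ent}=T$ satisfies $\mathsf{QSQ}_{1/(40T)}\le2^{(n+1)T+1}$. Conversely, let $n$ be sufficiently large and $1\le k\le2^{n/10}$. Then $\mathsf{Ent}(\mathcal B_{n,k})=O(k)$, the class is identifiable from noisy examples in time $\mathrm{poly}(n,k,1/(1-2\eta))$, and*
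$$\mathsf{QSQ}_\tau(\mathcal B_{n,k})=\Omega(2^{nk/2})\qquad\text{for every }\tau\ge2^{-n/8}.$$

*Proof.* In an identifying POVM on $T$ copies, the element assigned to each concept has trace at least $2/3$. So $|\mathcal C|\le\frac32\,2^{(n+1)T}$. Query $\psi_g$ for each $g\in\mathcal C$. By Lemma 7, the expectation is 1 for the target and at most $1-1/(18T)$ otherwise. This proves the first statement.

The class $\mathcal B_{n,k}$ is linear, contains the constants, and has dimension at most $4kn$. Every nonconstant member has bias at most $4k2^{-n/2}\le2^{-n/4}$. Lemma 14, with $\alpha=1/3$, gives the efficient learner. By Fact 2, $33k$ copies of $\phi_f$ identify $f$ up to a constant with error at most $2^{8kn-33kn/4}=o(1)$. One classical example fixes the constant, so $\mathsf{Ent}=O(k)$.

For the lower bound it suffices to take $\tau=2^{-n/8}$. Split a query $M$ into blocks according to the label basis $|\pm\rangle$, and put $e_x=(-1)^{f(x)}$. By (2),
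$$Y_M(f)=\frac1{\sqrt D}\sum_x\operatorname{Re}\langle u|M_{+-}|x\rangle\,e_x+\frac1D\sum_{x<y}\operatorname{Re}\langle x|M_{--}|y\rangle\,e_xe_y.$$
For independent uniform signs, this gives $\mathbb EY_M^2\le1/D+\|M_{--}\|_F^2/D^2\le2/D$.

By polynomial interpolation, the signs of a uniform $f\in\mathcal B_{n,k}$ are uniform and $4k$-wise independent. Hence $\mathbb EY_M^{2k}$ is the same as for independent signs. Fact 5 and Markov's inequality give
$$\Pr[|Y_M(f)|>\tau]\le\Big(\frac{2k\sqrt2}{\tau\sqrt D}\Big)^{2k}\le2^{-nk/2}$$
for large $n$. Lemma 15 completes the proof. ∎
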